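# Limit curves for the probability of point separation in logistic regression on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions can be the limit of the probability of point separation in logistic regression without intercept, when $n$ observations from one full-rank distribution on a Hilbert space are projected on fixed nested subspaces of dimension $k\sim\kappa n$. A distribution function $F$ is such a limit if and only if it vanishes near $0$, $F(1/2)=1$, and $F(\kappa)^\kappa$ is nondecreasing. For a suitable parameter, each such $F$ is attained by a sub-Gaussian distribution that is equivalent to a Gaussian one and arbitrarily close to it in total variation. If the relative entropy with respect to a centred nondegenerate Gaussian distribution is finite, the limit is a single step, whose location does not depend on the subspaces.

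*Keywords:* Point separation; Functional data analysis; Logistic regression; Phase transition

## 1. Introduction

The maximum-likelihood estimate in logistic regression fails to exist when a hyperplane separates the two classes (Albert and Anderson, 1984). If the labels of $n$ points in general position in $\mathbb R^k$ are fair coin tosses and $k/n\to\kappa$, the probability of this event tends to $0$ for $\kappa<1/2$ and to $1$ for $\kappa>1/2$ (Cover, 1965). Candès and Sur (2020) proved that for Gaussian covariates with logistic labels the limit is again a single step, located at an explicit function of the signal strength.

Much of the later work extends this phase transition to other designs. These include elliptical distributions (Tang and Ye, 2020), Gaussian mixtures and truncated Gaussian models (Deng et al., 2022), and independent or random features (Montanari et al., 2023). Finite-sample bounds were given by Hayakawa et al. (2023), Kuchelmeister (2024) and Chardon et al. (2024).

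In functional data analysis there is a single infinite-dimensional covariate, and the statistician decides how many coordinates to keep. In this setting Kazakevičiūtė and Olivo (2017) bounded the probability of separation assuming only that the covariate is of full rank, and deduced that it tends to $0$ when $k/n\to0$. Berrendero et al. (2023) used the Candès–Sur theorem to show that, for Gaussian processes, the untruncated estimate asymptotically does not exist. To our knowledge, it has not been asked what the limit can look like for a general full-rank covariate when $k/n\to\kappa>0$.

This work makes two contributions. The main one is a complete description of the possible limits. They need not be steps, and all of them occur arbitrarily close to Gaussian models. The second shows how regular such examples can be. In ours, the log-density with respect to the Gaussian measure has finite moments of every order below one, whereas a finite first moment forces a single step.

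## 2. Logistic estimate and separability

Let $E$ be an infinite-dimensional separable Hilbert space. Fix subspaces $E_1\subset E_2\subset\cdots$ with $\dim E_k=k$ and dense union. Let $X\in E$ have distribution $\mu$, and let $Y\in\{-1,1\}$ satisfy

$$\mathsf P(Y=1\mid X)=p_{\theta_0}(X),\qquad p_\theta(x)=\frac1{1+e^{-\langle\theta,x\rangle}},$$

with $\theta_0\in E$. We call $(\mu,\theta_0)$ a *model*. Throughout we impose the full-rank condition of Kazakevičiūtė and Olivo (2017):

**(FR)** $\mathsf P(\langle\theta,X\rangle=0)=0$ for every $\theta\ne0$.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. The *logistic estimate* maximizes the likelihood of the first $n$ observations over $E_k$. These observations are *$k$-separable* if some nonzero $a\in E_k$ satisfies $Y_i\langle a,X_i\rangle\ge0$ for all $i\le n$. Let $q_{kn}$ be the probability of this event.

**Remark 1.** Under (FR), any $k$ or fewer of the projections of the $X_i$ on $E_k$ are almost surely linearly independent. A separating vector can then be perturbed so that all the inequalities become strict. Thus, almost surely, weak and strict separability coincide, and the estimate exists exactly when the sample is not $k$-separable.

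## 3. Separation curves

Let $K_n$ be the least $k$ for which the first $n$ observations are $k$-separable. The subspaces are nested, so $q_{kn}=\mathsf P(K_n\le k)$. We call a distribution function $F$ the *separation curve* of the model if $K_n/n$ converges in distribution to $F$. Equivalently,

$$q_{k_nn}\to F(\kappa)\quad\text{whenever } k_n/n\to\kappa\text{ and }F\text{ is continuous at }\kappa .$$

A phase transition means that $F$ is a single step.

The letter $Z$ always denotes a standard normal variable independent of the others. For a model with $\mathsf E\|X\|^2<\infty$, put

$$\psi(u)=\mathsf E(Z-u)_+^2,\qquad h(\mu,\theta_0)=\inf_{\theta\in E}\mathsf E\,\psi(Y\langle\theta,X\rangle).$$

The letter $\gamma$ denotes a centred Gaussian measure on $E$ with injective covariance operator $\Gamma$. The number $h(\gamma,\theta_0)$ is the Candès–Sur threshold without intercept.

## 4. Criterion for a separation curve

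**Theorem 1.** *Fix $E$ and $(E_k)$. A distribution function $F$ is the separation curve of some model satisfying (FR) if and only if*

**(C1)** *$F(\kappa_0)=0$ for some $\kappa_0>0$, and $F(1/2)=1$;*

**(C2)** *$\kappa\mapsto F(\kappa)^\kappa$ is nondecreasing on $(0,\infty)$.*

For example, differentiating $\kappa\log F(\kappa)$ shows that the uniform distribution on $[a,b]\subset(0,1/2]$ occurs exactly when $b/a\le1+e^2$. A distribution on two points never occurs, because (C2) forbids flat pieces at heights strictly between $0$ and $1$.

Sufficiency follows from a more precise statement.

**Theorem 2.** *Let $0\ne\theta_0\in\bigcup_kE_k$, $h_0=h(\gamma,\theta_0)$ and $0<\varepsilon<1$. Let $F$ be a distribution function that satisfies (C2), vanishes on $(-\infty,h_0)$ and has $F(1/2)=1$. Then there is a distribution $\mu$ with density $f$ with respect to $\gamma$ such that $(\mu,\theta_0)$ has separation curve $F$, and:*

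*(a) $f\ge1-\varepsilon$, so $\mu$ is equivalent to $\gamma$ and within $\varepsilon$ of it in total variation;*

*(b) $\langle\theta_0,X\rangle$ has the same distribution under $\mu$ and $\gamma$, and $h(\mu,\theta_0)=h_0$;*

*(c) $\mathsf E e^{\langle\theta,X\rangle}\le e^{\langle\theta,\Gamma\theta\rangle/2}$ for all $\theta\in E$;*

*(d) $\mathsf E(\log^+f(X))^\alpha<\infty$ for all $0<\alpha<1$.*

**Remark 2.** Condition (C2) says that $s\mapsto F(1/s)$ is a survival function with increasing failure rate average. Birnbaum et al. (1966) identified such laws as the limits of lifetimes of coherent systems with exponential components. We borrow their idea of building the law from independent rare failures. The work lies in producing these failures by linear inequalities, with logistic labels and one distribution for all $k$ and $n$.

**Remark 3.** Suppose that $F$ is continuous at $\kappa$ and $0<F(\kappa)<1$, and let $k_n=\lfloor\kappa n\rfloor$. Almost surely, the estimate then exists for infinitely many $n$ and fails to exist for infinitely many $n$. Indeed, both events have positive probability, and the Hewitt–Savage zero–one law applies to them.

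## 5. Distributions with a phase transition

The next theorem shows that Theorem 2 allows neither $\alpha=1$ in (d), unless $F$ is the step at $h_0$, nor any mass of $F$ below $h_0$.

**Theorem 3.** *Let $\mu$ have density $f$ with respect to $\gamma$, and let $\theta_0\in E$.*

*(a) If $\mathsf E\log^+f(X)<\infty$, that is, if $\mu$ has finite relative entropy with respect to $\gamma$, then $K_n/n\to h(\mu,\theta_0)$ almost surely.*

*(b) If instead $\mathsf E\langle\theta,X\rangle^2\le C\langle\theta,\Gamma\theta\rangle$ for some $C$ and all $\theta$, then $\liminf K_n/n\ge h(\mu,\theta_0)$ almost surely.*

For $\mu=\gamma$, part (a) is essentially contained in Candès and Sur (2020) and Deng et al. (2022). We combine the argument of the former with a standard change of measure.

**Corollary 3.1.** *Let $E=L^2[0,1]$ and $X(t)=\int_0^tb_s\,ds+B(t)$. Here $B$ is a Brownian motion and $b$ is progressively measurable for the same filtration, with $\mathsf E\int_0^1b_s^2\,ds<\infty$. Then $K_n/n\to h(\mu,\theta_0)$ almost surely, for every $\theta_0$ and every choice of $(E_k)$.*

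This holds because the relative entropy of $\mu$ with respect to Wiener measure is at most $\frac12\mathsf E\int_0^1b_s^2\,ds$ (see Lehec, 2013). For such data, Fourier, wavelet and population principal component bases all give the same threshold.

## 6. Discussion

Under (FR) alone, no critical ratio $k/n$ need exist. Neither sub-Gaussian tails nor closeness to a Gaussian measure restores one. In our examples the outcome is decided by a few observations, of a kind whose probability is of order $1/n$ up to a logarithmic factor. Theorem 3(b) shows that, under its assumptions, the useful half of the Gaussian rule survives: if $\limsup k_n/n<h(\mu,\theta_0)$, the estimate eventually exists.

We have treated deterministic subspaces and models without intercept. We do not claim that every model has a separation curve. Whether Theorem 2 extends to parameters outside $\bigcup_kE_k$ is left open; Theorem 1 does not need this.

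## Appendix A. Proofs

### A.1. Preliminaries

The function $\psi$ is decreasing and strictly convex, $\psi(0)=1/2$, $\psi(u)\ge u_-^2$, and $\sqrt\psi$ is $1$-Lipschitz.

Given $\gamma$, choose $e_1,e_2,\dots$ with $E_k=\operatorname{span}(e_1,\dots,e_k)$ and $\langle e_i,\Gamma e_j\rangle=\delta_{ij}$. The *coordinates* $x^j=\langle e_j,x\rangle$ generate the Borel $\sigma$-field of $E$, and under $\gamma$ they are independent and standard normal. We write $a\cdot x=\sum_ja^jx^j$, which is defined $\gamma$-almost surely for $a\in\ell^2$. Vectors of $E_k$ correspond to sequences $a$ supported on $\{1,\dots,k\}$.

The first two lemmas adapt the argument of Candès and Sur (2020) to allow a linear constraint. For a polyhedral cone $\mathcal C\subset\mathbb R^n$, put

$$\delta(\mathcal C)=\mathsf E\min_{v\in\mathcal C}\sum_{i=1}^n(Z_i-v_i)_+^2 .$$

**Lemma 1.** *Let $G$ be an $n\times r$ standard Gaussian matrix. Let $S$ be the event that $v+Gb$ has all coordinates positive for some $v\in\mathcal C$, $b\in\mathbb R^r$. For $s>0$,*

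$$r\le\delta(\mathcal C)-s\ \Rightarrow\ \mathsf P(S)\le4e^{-s^2/(8n)},\qquad r\ge\delta(\mathcal C)+s\ \Rightarrow\ \mathsf P(S^c)\le4e^{-s^2/(8n)}.$$

*Proof.* The case $r\ge n$ is trivial, so let $r<n$. Put $D=\{\lambda\in\mathbb R_+^n:\lambda\cdot v\le0\text{ for all }v\in\mathcal C\}$. By the separation theorem, $S$ fails exactly when $D\cap\ker G^\top\ne\{0\}$. The polar cone of $D$ is $\mathcal C-\mathbb R_+^n$. Hence $\delta(\mathcal C)$ is the statistical dimension of $D$, the mean squared norm of the projection of $(Z_i)$ on $D$.

Theorem I of Amelunxen et al. (2014) states that a uniformly random subspace of codimension $r$ meets $D$ nontrivially with probability at most $\eta$ if $r\ge\delta(\mathcal C)+\sqrt{8n\log(4/\eta)}$, and at least $1-\eta$ if $r\le\delta(\mathcal C)-\sqrt{8n\log(4/\eta)}$. Apply it to $\ker G^\top$. ∎

**Lemma 2.** *Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. in $\mathbb R^m$, with $\mathsf E\|\xi\|^2<\infty$ and $\mathsf P(a\cdot\xi<0)>0$ for all $a\neq0$. For $z\in\mathbb R^m$ put*

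$$\mathcal C_n(z)=\{(a\cdot\xi_i)_{i\le n}:a\cdot z\le0\},\qquad \varphi(z)=\min_{a\cdot z\le0}\mathsf E\psi(a\cdot\xi).$$

*Then $\varphi$ is lower semicontinuous, and $\sup_z|\delta(\mathcal C_n(z))/n-\varphi(z)|\to0$ almost surely.*

*Proof.* The function $\Psi(a)=\mathsf E\psi(a\cdot\xi)$ is continuous, $\Psi(0)=1/2$, and $\Psi(a)\ge \mathsf E(a\cdot\xi)_-^2\ge c_1\|a\|^2$ with $c_1>0$. The minimizers are therefore bounded uniformly in $z$, and taking limit points gives lower semicontinuity.

The convex functions $\Psi_n(a)=n^{-1}\sum_i(Z_i-a\cdot\xi_i)_+^2$ almost surely converge to $\Psi$ on a countable dense set, hence locally uniformly. Choose $R$ with $c_1R^2\ge1$. Eventually $\Psi_n>\Psi_n(0)$ on the sphere of radius $R$, and by convexity also outside it. Thus

$$\sup_z\Big|\min_{a\cdot z\le0}\Psi_n(a)-\varphi(z)\Big|\to0\quad\text{almost surely}.$$

The left side is at most $\frac12+n^{-1}\sum_iZ_i^2$, which is uniformly integrable. By Fubini's theorem we may integrate over $(Z_i)$ for almost every $(\xi_i)$. ∎

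### A.2. Proof of Theorem 1

*Necessity.* Theorem 2 of Kazakevičiūtė and Olivo (2017) gives $q_{kn}\le2\binom n{k-1}q^{n-k+1}$ for $n\ge k$, with $q<1$ independent of $k$ and $n$. The bound tends to $0$ if $k\sim\kappa n$ with $\kappa>0$ small, so $F$ vanishes near $0$. In the other direction,

$$q_{kn}\ge2^{1-n}\sum_{j<k}\binom{n-1}j .\tag{1}$$

Wagner and Welzl (2001) proved this for absolutely continuous distributions, and Hayakawa et al. (2023) extended it to a class that includes the general position of Remark 1. Hence $F=1$ on $(1/2,\infty)$, and right-continuity gives (C1).

A separable sample remains separable when one observation is removed. We use the Loomis–Whitney inequality for product probability measures (Finner, 1992): if each event $A_i$ does not depend on the $i$th of $n$ independent variables, then $\mathsf P(\bigcap_iA_i)^{n-1}\le\prod_i\mathsf P(A_i)$. It yields $q_{kn}^{\,n-1}\le q_{k,n-1}^{\,n}$, so $q_{kn}^{1/n}$ is nonincreasing in $n$.

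Let $0<\kappa<\kappa'$ be continuity points of $F$, and put $n=\lceil k/\kappa\rceil$, $n'=\lceil k/\kappa'\rceil$. Then $q_{kn}^{k/n}\le q_{kn'}^{k/n'}$. Letting $k\to\infty$ gives $F(\kappa)^\kappa\le F(\kappa')^{\kappa'}$, and right-continuity gives (C2).

*Sufficiency.* Take any $\gamma$ and $\theta_0=\beta e_1$. For every $s>0$, choosing $\theta=se_1$ in the definition of $h$ gives $\limsup_{\beta\to\infty}h(\gamma,\beta e_1)\le\mathsf E\psi(s|Z|)$. The right side tends to $0$ as $s\to\infty$. So $h_0\le\kappa_0$ for large $\beta$, and Theorem 2 applies. ∎

### A.3. Proof of Theorem 2

Changing finitely many of the $E_k$ does not affect the separation curve, so we may assume $\theta_0=\beta e_1$ with $\beta>0$. Let $W\sim\gamma$ and $\mathsf P(Y=1\mid W)=p_{\theta_0}(W)$.

We will represent $W^1$ as the endpoint of a Brownian motion on $[0,1]$ and plant rare observations of types $t\in[0,1]$. With label $-1$, such an observation makes the path after time $t$ useless for separation. With label $1$, it is harmless. Only the smallest type with label $-1$ then matters.

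**Step 1. A scale of thresholds.** Call $j_1=1$ and $j_r=\lceil\exp(e^r)\rceil$, $r\ge2$, the *signal indices*, and all others the *noise indices*. For large $\ell$, at most $\log\log\ell$ signal indices are $\le\ell$.

Identify the $r$th Haar function on $[0,1]$, the first being the constant $1$, with the $j_r$th unit vector of $\ell^2$. This identifies $L^2[0,1]$ with the sequences supported on the signal indices. Put

$$b_t=\mathbf 1_{[0,t]},\qquad u_t=\mathbf 1_{(t,1]}.$$

Then $b_t\cdot u_s=(t-s)_+$, and $b_t$ is finitely supported when $t$ is dyadic. Define

$$\Phi(a)=\mathsf E\psi(Y\,a\cdot W),\qquad H(t)=\min_{s\ge0}\Phi(sb_t).$$

**Lemma 3.** *$H$ is a decreasing homeomorphism of $[0,1]$ onto $[h_0,1/2]$. If $a\in\ell^2$ and $a\cdot u_t\le0$, then $\Phi(a)\ge H(t)$.*

*Proof.* Let $U=YW^1$, so that $\mathsf EU=\mathsf E[W^1\tanh(\beta W^1/2)]>0$. With $\alpha=a^1$, the variable $Y\,a\cdot W$ is distributed as $\alpha U+(\|a\|^2-\alpha^2)^{1/2}Z$. By strict convexity of $\psi$, for fixed $\alpha$ the value $\Phi(a)$ is strictly increasing in $\|a\|$. If $\alpha\le0$, then $\Phi(a)\ge\psi(\alpha\mathsf EU)\ge1/2\ge H(t)$. These two facts give $H(1)=h_0$.

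Suppose that $\alpha>0$ and $a\cdot u_t\le0$. Then $a\cdot b_t\ge\alpha$, so $t>0$ and $\|a\|\ge\alpha/\sqrt t$. The vector $(\alpha/t)b_t$ has first coordinate $\alpha$ and norm $\alpha/\sqrt t$. Hence $\Phi(a)\ge\Phi((\alpha/t)b_t)\ge H(t)$.

Finally, for all $t\in[0,1]$,

$$H(t)=\min_{s\ge0}\mathsf E\psi\big(s(\sqrt t\,U+\sqrt{1-t}\,Z)\big).$$

The expectation is jointly continuous in $(s,t)$ and tends to infinity with $s$, uniformly in $t$. So $H$ is continuous. For $t>0$ the derivative at $s=0$ is negative, so $H(t)<1/2=H(0)$, and $H(t)=\Phi((\alpha/t)b_t)$ for some $\alpha>0$. Increasing $t$ with $\alpha$ fixed strictly decreases the last expression. Thus $H$ is strictly decreasing. ∎

**Step 2. The distribution.** By (C2), the right-continuous function $\Lambda(\kappa)=-\kappa\log F(\kappa)$ is nonincreasing on $(0,\infty)$. It is infinite below $h_0$ and zero at $1/2$. For $v>0$ put

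$$\tau(v)=\min\{\kappa:\Lambda(\kappa)\le v\}\in[h_0,1/2],\qquad t(v)=H^{-1}(\tau(v)).$$

Then $\tau(v)>c$ if and only if $v<\Lambda(c)$. Let

$$\rho_\ell=e^{-\sqrt{\log\ell}},\qquad \sigma_\ell=\frac1{\sqrt\ell\,\log\ell},$$

$$A(\ell,v)=\{x\in E:|x^j-u_{t(v)}^j|\le\rho_\ell\text{ for all signal indices }j\le\ell\},$$

and $\pi(\ell,v)=\mathsf P(W\in A(\ell,v),\,Y=-1)$. On $A(\ell,v)$ the constrained coordinates, including the first, lie in $[-2,2]$. So for some $c_2\in(0,1)$, uniformly in $v$,

$$\pi(\ell,v)\ge c_2\gamma(A(\ell,v))\ge c_2(c_2\rho_\ell)^{\log\log\ell}=\ell^{-o(1)}.\tag{2}$$

Let $(L,V)$ be independent of $(W,Y)$, with

$$\mathsf P(L=\ell,\,V\in dv)=\frac{dv}{\ell^2\pi(\ell,v)},\qquad\ell\ge\ell_0,\quad0<v<\log\ell,$$

and $(L,V)=(0,0)$ with the remaining probability. By (2), we can take $\ell_0$ so large that $\mathsf P(L=\ell)\le\ell^{-3/2}$ for $\ell\ge \ell_0$ and $\mathsf P(L>0)\le\varepsilon$.

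Call the observation *damped* if $L>0$ and $W\in A(L,V)$. In that case put

$$X=W-(1-\sigma_L)\sum_{\text{noise }j\le L}W^j\,\Gamma e_j ,$$

which multiplies the noise coordinates up to $L$ by $\sigma_L$ and leaves the others unchanged. Otherwise put $X=W$. Let $\mu$ be the distribution of $X$. Since $X^1=W^1$, the pair $(X,Y)$ follows the logistic model with parameter $\theta_0$. By construction and (2),

$$\mathsf P(\text{damped},\,Y=-1,\,L=\ell,\,V\in dv)=\frac{dv}{\ell^2},\qquad\mathsf P(\text{damped},\,L=\ell)\le\frac{\log\ell}{c_2\ell^2}.\tag{3}$$

**Step 3. Properties (a)–(d).** Write $\mu=\mu_0+\sum_{\ell\ge\ell_0}\mu_\ell$, where $\mu_0$ comes from undamped observations and $\mu_\ell$ from damped ones with $L=\ell$. Then $(1-\varepsilon)\gamma\le\mu_0\le\gamma$. For $\sigma\le1$, the density of $N(0,\sigma^2)$ with respect to $N(0,1)$ is at most $1/\sigma$, so $\mu_\ell\le\mathsf P(L=\ell)\sigma_\ell^{-\ell}\gamma$. This proves that $f$ exists and satisfies (a), and (FR) follows.

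For large $\ell$, the parts with index at most $\ell$ have total density at most $1+\sigma_\ell^{-\ell}\le\ell^\ell/2$. On $\{f>\ell^\ell\}$ the remaining parts therefore supply at least half of $f$. By (3),

$$\mu(\log f>\ell\log\ell)\le2\,\mathsf P(\text{damped},\,L>\ell)=O(\ell^{-1}\log\ell),$$

which gives (d).

Let $\mathcal G$ be generated by $L$, $V$, $Y$ and the signal coordinates. The noise coordinates of $W$ are independent of $\mathcal G$. Let $W'$ be $W$ with the signs of its noise coordinates up to $L$ reversed. Given $\mathcal G$, the vectors $W$ and $W'$ have the same distribution, and $X$ is a fixed convex combination of them. Convexity of the exponential gives (c).

For finitely supported $a$ with signal part $a'$, Jensen's inequality given $\mathcal G$ yields $\mathsf E\psi(Y\,a\cdot X)\ge\Phi(a')\ge h_0$. The bound extends to all of $E$ by continuity, and it is attained at a multiple of $e_1$. This proves (b).

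**Step 4. Blocking observations.** By (1), it is enough to consider $0<\kappa\le1/2$ and $k=\lfloor\kappa n\rfloor$. For $c>0$, call an observation *$c$-blocking* if it is damped, $Y=-1$, $L\ge k$ and $\tau(V)>c$. By (3), for large $n$ this has probability $\sum_{\ell\ge k}\ell^{-2}\min(\Lambda(c),\log\ell)$. Multiplied by $n$, the sum tends to $\Lambda(c)/\kappa\in[0,\infty]$. So the event $N_n(c)$ that none of the first $n$ observations is $c$-blocking satisfies

$$\mathsf P(N_n(c))\to e^{-\Lambda(c)/\kappa}=F(c)^{c/\kappa}.\tag{4}$$

**Lemma 4.** *If $c>\kappa$, then $\mathsf P(\{K_n\le k\}\setminus N_n(c))\to0$.*

*Proof.* Fix $m\ge1$ with $c\,\mathsf P(L\le m)>\kappa$. Given $L\le m$, the pair $(W,Y)$ keeps its distribution. Moreover, the $X^j$ with $j>m$ are then independent standard normal variables, independent of $(X^1,\dots,X^m,Y)$. Let $\varphi$ be the function of Lemma 2 for $\xi=Y(X^1,\dots,X^m,Z)$ under this conditional law. For $y\in\ell^2$ put

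$$z(y)=\big(y^1,\dots,y^m,\|(y^j)_{j>m}\|\big)\in\mathbb R^{m+1}.$$

We claim that

$$\varphi(z(u_t))\ge H(t).\tag{5}$$

Write the part of $u_t$ beyond index $m$ as a nonnegative multiple of a unit vector $e$ supported on signal indices $>m$, and realize $Z$ as $e\cdot W$. For $a\in\mathbb R^{m+1}$, let $a'$ be the signal part of $(a^1,\dots,a^m)$ plus $a^{m+1}e$. Jensen's inequality given $\mathcal G$ shows that $\mathsf E\psi(a\cdot\xi)\ge\Phi(a')$. Also $a'\cdot u_t=a\cdot z(u_t)$, so Lemma 3 gives (5).

Outside $N_n(c)$, let $x\in\mathbb R^k$ consist of the first $k$ coordinates of the first $c$-blocking observation. Let $t=t(V)$ for that observation, so that $H(t)>c$. We have

$$\|x-u_t\|\le\rho_k\sqrt{\log\log k}+\sigma_k\max_{i\le n}\|(W_i^j)_{j\le k}\|+\sup_{s}\|(u_s^j)_{j>k}\|=o_{\mathsf P}(1).$$

Here the maximum is $O_{\mathsf P}(\sqrt k)$, and the last term vanishes because $\{u_s:0\le s\le1\}$ is compact. The map $z$ is $1$-Lipschitz. By (5), $\varphi\ge c$ on the compact set $\{z(u_s):H(s)\ge c\}$. Lower semicontinuity now gives $\varphi(z(x))\ge c-o_{\mathsf P}(1)$.

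Condition on all the $L_i$ and on the observations with $L_i>m$, which determine $x$ once $k>m$. Apply an orthogonal map to coordinates $m+1,\dots,k$ so that $x$ becomes $(z(x),0,\dots,0)$. The $n'$ observations with $L_i\le m$ keep their joint distribution. Multiplied by their labels, they consist of independent copies of $\xi$ followed by an independent $n'\times(k-m-1)$ standard Gaussian matrix.

The blocking observation has label $-1$, so the first $m+1$ coordinates $a$ of any separating vector satisfy $a\cdot z(x)\le0$. Strict separability therefore implies the event $S$ of Lemma 1 for the cone $\mathcal C_{n'}(z(x))$. By Lemma 2 and the law of large numbers,

$$\delta(\mathcal C_{n'}(z(x)))\ge n\big(c\,\mathsf P(L\le m)-o_{\mathsf P}(1)\big).$$

With probability tending to one, this exceeds $k$ by a fixed positive multiple of $n$. Lemma 1 completes the proof. ∎

**Lemma 5.** *If $h_0\le c<\kappa$, then $\mathsf P(\{K_n>k\}\cap N_n(c))\to0$.*

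*Proof.* Choose a dyadic $t$ with $c\le H(t)<\kappa$, and $s\ge0$ with $\Phi(sb_t)=H(t)$. Let $n$ be so large that $b_t$ is supported on $\{1,\dots,k\}$. The variables $\eta_i=Y_i\,b_t\cdot X_i=Y_i\,b_t\cdot W_i$ are i.i.d. and independent of the $L_i$.

Put $I=\{i\le n:L_i>\sqrt n\}$ and $d=\lfloor n/\log^2n\rfloor$. Let $J$ and $J'$ be the sets of noise indices in $(\sqrt n,k]$ and $(k-d,k]$, respectively. Since $\mathsf P(L=\ell)\le\ell^{-3/2}$, both $|I|$ and $\sum_{i\in I}\eta_i^2$ are $O_{\mathsf P}(n^{3/4})$. By (3) and Markov's inequality, with probability tending to one:

- no damped observation has $k-d<L_i<k$ or $L_i>n\log^2n$;
- at most $\log^2n$ damped observations have $L_i\ge k$.

Condition on all the $L_i$, $V_i$, $Y_i$ and signal coordinates. These determine the two events above and $N_n(c)$, and we work on their intersection.

We first correct $b_t$ so that it separates the observations in $I$. For $i\in I$ and $j\in J'$ we have $X_i^j=\lambda_iW_i^j$, where $\lambda_i=1$ unless observation $i$ is damped with $L_i\ge k$. In the latter case $\lambda_i=\sigma_{L_i}\ge n^{-1/2}\log^{-3}n$ and, with $C=\sum_j|b_t^j|$,

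$$\eta_i\ge Y_i\,(t-t(V_i))_+-C\rho_k\ge-C\rho_k .$$

The last inequality is clear if $Y_i=1$. If $Y_i=-1$, then $N_n(c)$ gives $\tau(V_i)\le c\le H(t)$, so $t(V_i)\ge t$.

Put $r_i=(\eta_i)_-/\lambda_i$ for $i\in I$. Then

$$\|r\|^2\le\sum_{i\in I}\eta_i^2+C^2n\rho_k^2\log^8n=o_{\mathsf P}(d).$$

The matrix $G=(Y_iW_i^j)_{i\in I,\,j\in J'}$ is conditionally standard Gaussian, with $|J'|\sim d$ and $|I|=o_{\mathsf P}(d)$. Let $w\in\mathbb R^{J'}$ be the shortest solution of $Gw=r$. By the formula for the inverse Wishart mean, $\|w\|^2=r^\top(GG^\top)^{-1}r$ has conditional expectation $\|r\|^2/(|J'|-|I|-1)$. Hence $\|w\|=o_{\mathsf P}(1)$, and

$$Y_i\,(b_t+w)\cdot X_i=\eta_i+\lambda_ir_i\ge0,\qquad i\in I.\tag{6}$$

Now condition also on the observations in $I$. Let $M\subset\mathbb R^J$ be the orthogonal complement of $w$ and of the vectors $(X_i^j)_{j\in J}$, $i\in I$. Then $\dim M\ge\kappa n-o_{\mathsf P}(n)$.

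For $i\notin I$, the vectors $(Y_iX_i^j)_{j\in J}$ are conditionally independent and standard Gaussian. Their projections on $M$ are thus conditionally independent of

$$v_i=Y_i\,(b_t+w)\cdot X_i=\eta_i+\|w\|Z_i,\qquad i\notin I.$$

Since $\sqrt\psi$ is $1$-Lipschitz, the law of large numbers gives

$$\delta(\mathbb R_+v)\le\sum_{i\notin I}\psi(sv_i)\le n\big(H(t)+o_{\mathsf P}(1)\big).$$

As $H(t)<\kappa$, Lemma 1 provides, with probability tending to one, $s'\ge0$ and $a\in M$ such that $s'(b_t+w)+a$ strictly separates the observations outside $I$. This vector is nonzero and supported on $\{1,\dots,k\}$. By (6) and the definition of $M$, it also separates the observations in $I$. ∎

**Step 5. Conclusion.** Let $\kappa\le1/2$ be a continuity point of $F$. Lemma 4 and (4), with $c\downarrow\kappa$, give $\limsup q_{kn}\le F(\kappa)$. If $\kappa\le h_0$, then $F(\kappa)=0$ and we are done. Otherwise Lemma 5 and (4), with $c\uparrow\kappa$, give $\liminf q_{kn}\ge F(\kappa)$. ∎

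### A.4. Proof of Theorem 3

Write $h=h(\mu,\theta_0)$.

*(a)* Fernique's theorem and the inequality $uv\le u\log^+u+e^v$ for $u,v\ge0$ give $\mathsf E\|X\|^2<\infty$. So $\theta\mapsto\mathsf E\psi(Y\langle\theta,X\rangle)$ is continuous, and its minimum $h_m$ over $E_m$ decreases to $h$.

The distribution $\nu$ of $YX$ has a density $g(x)\le f(x)+f(-x)$ with respect to $\gamma$, so $\int g\log g\,d\gamma<\infty$. Let $g_m$ be the conditional expectation of $g$ under $\gamma$ given the first $m$ coordinates, and let $\nu_m$ have density $g_m$. Martingale convergence, Fatou's lemma and Jensen's inequality give

$$\int\log(g/g_m)\,d\nu=\int g\log g\,d\gamma-\int g_m\log g_m\,d\gamma\to0 .$$

Given $\varepsilon>0$, fix $m$ such that this quantity is below $\varepsilon^2/16$ and $h_m<h+\varepsilon$.

Apply Lemma 2 with $\xi_i=Y_i(X_i^1,\dots,X_i^m)$, and put $\Delta_n=\delta(\mathcal C_n(0))$. Then $\Delta_n/n\to h_m$ almost surely. The event

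$$B_n=\{|K_n-\Delta_n|>\varepsilon n+m+1\}$$

depends only on $Y_1X_1,\dots,Y_nX_n$. Under $\nu_m$, the coordinates beyond $m$ are independent standard normal variables, independent of the first $m$. Lemma 1 with $r=k-m$ therefore gives $\nu_m^{\otimes n}(B_n)\le8e^{-\varepsilon^2n/8}$. Changing measure,

$$\mathsf P\Big(B_n\cap\Big\{\sum_{i\le n}\log\frac g{g_m}(Y_iX_i)\le\frac{\varepsilon^2n}{16}\Big\}\Big)\le8e^{-\varepsilon^2n/16}.$$

By the strong law, the second event in the intersection almost surely holds for all large $n$. By the Borel–Cantelli lemma, only finitely many $B_n$ occur. Hence $\limsup|K_n/n-h|\le2\varepsilon$ almost surely, for every $\varepsilon>0$.

*(b)* For $0<R\le\infty$ and $a\in\ell^2$, put

$$\Phi_R(a)=\mathsf E\big[\psi(Y\,a\cdot X)\,\mathbf 1\{f(X)\le R\}\big].$$

The moment assumption makes these convex functions continuous on $\ell^2$, and $\inf\Phi_\infty=h$. Fix a finite $R_0$ with $\mu(f\le R_0)>0$. For finite $R\ge R_0$, the observations with $f(X_i)\le R$ form a sample from a logistic model with bounded density. Removing the other observations cannot increase $K_n$. So (a) and the strong law give $\liminf K_n/n\ge\inf\Phi_R$ almost surely.

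It remains to show that $\inf\Phi_R\to h$. For some $c_3>0$, the function $\min(p_{\theta_0},1-p_{\theta_0})f\,\mathbf 1\{f\le R_0\}$ is at least $c_3$ on a set of $\gamma$-measure at least $c_3$. Also $\gamma(|a\cdot x|<c_3\|a\|/2)\le c_3/2$. Together with $\psi(u)\ge u_-^2$, this gives $\Phi_{R_0}(a)\ge c_3^4\|a\|^2/8$.

For $h'<h$, the sets $\{\Phi_R\le h'\}$ with $R_0\le R<\infty$ are therefore weakly compact. They decrease in $R$, and their intersection is empty by monotone convergence. So one of them is empty, as required. ∎
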